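\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{times}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}

\def\P{\mathbb{P}}
\def\E{\mathbb{E}}
\def\cS{\mathcal{S}}
\def\cT{\mathcal{T}}
\def\hC{\widehat{C}_n}
\def\pa{\mathrm{pa}}
\def\fa{\mathrm{fa}}
\def\dd{\mathrm{d}}
\def\one{\mathbf{1}}

\title{Conformal Prediction Under Graphical Shift}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We characterize when every conformal score can be calibrated, distribution-free,
under a change of distribution in a given directed graphical model. Each variable
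is finite-valued or continuous. We observe samples from several populations that
share some conditional distributions with the test population, and each sample
records a set of variables closed under taking parents. Some likelihood ratios and
conditional densities may be known, subject to boundedness conditions; the others
are arbitrary. The answer is a graphical criterion that can be checked in
polynomial time. When it holds, we construct bands with finite-sample coverage.
Their overcoverage is $O(1/n)$ if the unknown densities are bounded away from zero
and the score has no atoms. When it fails, then at a generic distribution with
unknown densities bounded above and below, there is a score whose oracle band no
valid method can approach. This is so whether or not the test distribution is
identified, and even if every density is known up to a small relative error. The
criterion treats an observed continuous variable in the same way as a latent one.
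\end{abstract}

\section{Introduction}

Let $(X,Y)$ be a test point from a distribution $P_0$. Suppose that our data
consist of $n$ i.i.d.\ records from each of $K$ related distributions
$P_1,\ldots,P_K$, independent of one another and of the test point. Given
$\alpha\in(0,1)$, we want a possibly randomized band $\hC$ such that
\begin{equation}
\label{eq:goal}
\P\big\{Y\in\hC(X)\big\}\geq 1-\alpha,
\end{equation}
whatever the unknown parts of these distributions may be. A band that returns
every $y$ achieves this, so we need a second requirement. Fix a score function
$\cS(x,y)$, for instance the absolute residual from a prefitted regression. The
{\it oracle band} is $C^*=\{(x,y):\cS(x,y)\leq q\}$, where $q$ is the $1-\alpha$
quantile of the score under $P_0$. Identifying a band with its graph, we ask that
\begin{equation}
\label{eq:oracle}
\E\,P_0\big(\hC\,\triangle\,C^*\big)\to0 \quad\text{as $n\to\infty$}.
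\end{equation}

{\it Weighted conformal prediction} \citep{tibshirani2019} achieves
\eqref{eq:goal} under covariate shift when the likelihood ratio is known. When
nothing is known and the covariates are continuous, every band satisfying
\eqref{eq:goal} is uninformative, even with unlabeled test data
\citep{qiu2023,yang2024}. Many problems lie between these extremes, because we
know which parts of the data-generating process have changed and which variables
each part depends on. \citet{tibshirani2019} observe that such structure reduces
what must be known about the shift. They discuss a chain of three variables, and
leave general graphs open.

In this work we determine which structures suffice. The distributions
$P_0,\ldots,P_K$ are directed graphical models with some factors in common. Each
sample records a set of variables closed under taking parents. Some factors may be
known, and each distribution may be tilted by a known weight; the known functions
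must satisfy the boundedness conditions in Section \ref{sec:designs}. This
framework includes covariate shift with known weights or with unlabeled data,
several training sources, and changes of treatment policy. Definition
\ref{def:criterion} gives a condition on the graphs alone, and we prove the
following dichotomy.

\begin{itemize}
\item If the condition holds, every score has a band that satisfies
  \eqref{eq:goal} for all values of the unknown factors. When these factors are
  bounded away from zero and the score has no atoms, the band overcovers by
  $O(1/n)$ and satisfies \eqref{eq:oracle} at rate $n^{-1/2}$, as in the i.i.d.\
  case (Theorem \ref{thm:pos}).
\item If the condition fails, then at a generic distribution whose unknown factors
  are bounded above and below, there is a score for which \eqref{eq:goal} and
  \eqref{eq:oracle} are incompatible. When the score may use all variables of the
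  test population, ``a generic'' can be replaced by ``every'' (Theorem
  \ref{thm:neg}).
\end{itemize}

The construction uses two operations on the data: reweighting by known functions,
and matching records on discrete variables. The dichotomy shows that, in this
framework, no other method can calibrate every score where these two cannot.

The rest of this section reduces the positive result to a sampling problem.
Section \ref{sec:cov} states the answer for covariate shift and works through an
example. Section \ref{sec:general} gives the general criterion and the proofs.
Section \ref{sec:discuss} covers further applications and limitations.

\subsection{Quantile lemma}

We begin with a standard fact.

\begin{lemma}[\citealp{vovk2005,vovk2012}]
\label{lem:quant}
Let $V_1,\ldots,V_k$ be i.i.d.\ with distribution function $F$, and let
$\widehat q$ be the $\lceil(1-\alpha)(k+1)\rceil$th smallest of
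$V_1,\ldots,V_k,\infty$. Then $\E F(\widehat q)\geq1-\alpha$. If $F$ is
continuous, then also
$$
\E F(\widehat q)\leq1-\alpha+\frac1{k+1}
\quad\text{and}\quad
\E\big(F(\widehat q)-(1-\alpha)\big)^2\leq\frac2{k+1}.
$$
\end{lemma}

\begin{proof}
Put $r=\lceil(1-\alpha)(k+1)\rceil$. By exchangeability, a new draw is at most
$\widehat q$ with probability at least $r/(k+1)$. If $F$ is continuous, then
$F(\widehat q)$ is the $r$th order statistic of $k$ uniform variables, or equals 1
if $r=k+1$. It has mean $r/(k+1)$ and variance at most $1/(k+1)$.
\end{proof}

\subsection{Conformal prediction from an exact sampler}
\label{sec:budget}

An {\it exact sampler} is a randomized algorithm that requests fresh records from
$P_1,\ldots,P_K$, one at a time, and eventually returns a point with distribution
$P_0$. Its {\it cost} $\tau$ is the number of requests, counted as 1 if there are
none. The cost may be correlated with the output, so we choose the number of draws
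on separate data.

Let $n\geq2$ and $b=\lfloor n/2\rfloor$, and split each sample in half. On the
first halves, run the sampler repeatedly with a total budget of $b$. Let $N$ be
the number of completed runs, and put $k=\lfloor N/4\rfloor$. On the second
halves, attempt $k$ runs with the same budget. If they are completed, compute
$\widehat q$ from their scores as in Lemma \ref{lem:quant}; otherwise put
$\widehat q=\infty$. Return
\begin{equation}
\label{eq:band}
\hC(x)=\big\{y:\cS(x,y)\leq\widehat q\,\big\}.
\end{equation}

\begin{lemma}
\label{lem:budget}
The band \eqref{eq:band} satisfies \eqref{eq:goal}. If $\E\tau^2<\infty$ and the
score has no atoms under $P_0$, then with $\beta=\E\tau^2/(b\,\E\tau)$,
$$
\P\big\{Y\in\hC(X)\big\}\leq1-\alpha+14\beta
\quad\text{and}\quad
\E\,P_0\big(\hC\,\triangle\,C^*\big)\leq\sqrt{24\beta}.
$$
\end{lemma}

\begin{proof}
Extend the second halves to infinite i.i.d.\ sequences, and perform $k$ runs with
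no budget. Given $k$, the outputs are i.i.d.\ from $P_0$, so Lemma
\ref{lem:quant} applies to the resulting band. This band is contained in $\hC$,
which proves \eqref{eq:goal}. It equals $\hC$ unless the budget is exceeded.

Put $t=b/\E\tau$, and note that $1/t\leq\beta$. Chebyshev's inequality, applied to
the total cost of $\lfloor t/2\rfloor$ runs and of $\lceil2t\rceil$ runs, gives
$$
\P\{N<\lfloor t/2\rfloor\}\leq2\beta,\qquad \P\{N\geq2t\}\leq2\beta.
$$
If $N<2t$ then $k\leq\lfloor t/2\rfloor$. Applying the first bound to the second
halves, we see that the budget is exceeded with probability at most $4\beta$. If
$N\geq\lfloor t/2\rfloor$ then $k+1\geq t/8$, so
$\E[1/(k+1)]\leq8/t+2\beta\leq10\beta$. Both claims now follow from Lemma
\ref{lem:quant}, because
$P_0(\hC\,\triangle\,C^*)=|F(\widehat q)-(1-\alpha)|$, where $F$ is the
distribution function of the score.
\end{proof}

\section{Covariate shift in a graphical model}
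\label{sec:cov}

Consider variables indexed by nodes $v=1,\ldots,d$. A {\it discrete} node takes
finitely many values, at least two. A {\it continuous} node takes values in
$[0,1]$.\footnote{A Euclidean space with a nonatomic reference probability measure
is Borel isomorphic to $[0,1]$ with Lebesgue measure. A continuous node may
therefore represent a real vector of any dimension.} All densities are taken with
respect to the uniform probability measure $\mu$ on the coordinates concerned.

In this section the last node is the continuous response $Y$, and the others form
$X$. Each node has a given set of parents $\pa(v)\subseteq\{1,\ldots,v-1\}$. For a
given set $S$ of {\it shifted} covariates, the training and test densities are
\begin{equation}
\label{eq:cov}
\prod_{v=1}^d p_v(x_v\mid x_{\pa(v)})
\quad\text{and}\quad
\prod_{v\in S}\widetilde p_v(x_v\mid x_{\pa(v)})
\prod_{v\notin S}p_v(x_v\mid x_{\pa(v)}).
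\end{equation}
We observe $n$ labeled training records and $n$ unlabeled test records. We call
the factors in \eqref{eq:cov} {\it mechanisms}. Some unshifted mechanisms may be
known, in which case we assume they are bounded away from zero and infinity. All
other mechanisms are unknown and arbitrary.

An {\it instance} is a choice of all the mechanisms. It is {\it positive} if the
unknown ones are bounded away from zero, and {\it regular} if they are also
bounded above. A band may depend on the known functions. It is {\it valid} if it
satisfies \eqref{eq:goal} for every choice of the unknown ones.

\subsection{A criterion for covariate shift}

The {\it family} of a mechanism consists of its node and that node's parents. Two
unknown mechanisms are {\it linked} if their families share a continuous node.

\begin{corollary}
\label{cor:cov}
Assume the model \eqref{eq:cov}, and fix $\alpha\in(0,1)$.
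\begin{enumerate}
\item[(a)] Suppose that no chain of linked unknown test mechanisms joins a shifted
  mechanism to the mechanism of $Y$. Then every score has a valid band such that,
  at each positive instance where the score has no atoms, the overcoverage is
  $O(1/n)$ and $\E\,P_0(\hC\,\triangle\,C^*)=O(n^{-1/2})$.
\item[(b)] Suppose that such a chain exists. Then at every regular instance there
  are a score without atoms and a constant $c>0$ such that
  $\E\,P_0(\hC\setminus C^*)\geq c$ for every $n$ and every valid band.
\end{enumerate}
\end{corollary}

We deduce this from Theorems \ref{thm:pos} and \ref{thm:neg} in Section
\ref{sec:corproof}.

\begin{remark}
Earlier finite-sample results concern particular structures. On the positive side,
\citet{lei2021} use known propensity scores, \citet{bhattacharyya2024} treat
shifts in the frequencies of finitely many groups, and \citet{gibbs2023} treat
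ratios in a given finite-dimensional linear space. \citet{vovk2026} study the
three-variable confounding graph, and \citet{lee2026} study instrumental
variables. On the negative side, Theorem 1 of \citet{yang2024} treats unstructured
continuous covariates, using the hardness of conditional independence testing
\citep{shah2020}. The corresponding difficulty for estimating a mean goes back to
\citet{robins1997}. We know of no earlier necessary and sufficient condition for
finite-sample prediction in general graphs.
\end{remark}

\subsection{A three-variable example}

Take the chain $X_1\to X_2\to Y$ from the discussion in \citet{tibshirani2019}.
There $X_1$ is ancestry, $X_2$ is a vector of genetic measurements, and only the
distribution of $X_1$ shifts. If both covariates are continuous and nothing is
known, the three test mechanisms form a chain of links. Part (b) then applies,
even when $X_1$ is a scalar. If either covariate is discrete, one of the links
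disappears and part (a) applies.

Part (a) also applies when both covariates are continuous and the middle mechanism
is known, say with $a\leq p_2\leq a'$. Here is an exact sampler.

\begin{enumerate}
\item Read training records, accepting each with probability
  $a/p_2(x_2\mid x_1)$, until one is accepted. Keep its coordinates $(x_2,y)$.
  They have density $p_3(y\mid x_2)$.
\item Read an unlabeled test record, and keep its first coordinate
  $\widetilde x_1$.
\item Return $(\widetilde x_1,x_2,y)$ with probability
  $p_2(x_2\mid\widetilde x_1)/a'$. Otherwise start again.
\end{enumerate}

The output has density $\widetilde p_1p_2p_3$, so Lemma \ref{lem:budget} applies.
We obtain finite-sample coverage with continuous covariates, although neither the
likelihood ratio nor the distribution of $Y$ given $X$ is known or estimated.

\section{General graphical shifts}
\label{sec:general}

We now allow any number of populations, and any pattern of shared and known
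mechanisms. We first state the criterion, then prove that it is sufficient, and
then that it is necessary.

\subsection{Designs, blocks and obstructions}
\label{sec:designs}

From now on a mechanism $m$ is a label, declared known or unknown. It has a node
$v(m)$, a parent set $\pa(m)\subseteq\{1,\ldots,v(m)-1\}$, and a family
$\fa(m)=\pa(m)\cup\{v(m)\}$. We call $m'$ a {\it child} of $m$ if
$v(m)\in\pa(m')$. For a set $T$ of mechanisms, $v(T)$ is the set of their nodes
and $\fa(T)$ is the union of their families.

\begin{definition}
A {\it population} is a set $M$ of mechanisms with distinct nodes such that
$\fa(M)=v(M)$. A {\it design} consists of a test population $M_0$, sampled
populations $M_1,\ldots,M_K$, and a set $R\subseteq v(M_0)$ of target nodes, one
of which is the continuous response $Y$.
\end{definition}

An instance assigns a conditional density $p_m(x_{v(m)}\mid x_{\pa(m)})$ to each
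mechanism, and a known weight function $w_e$ to each population. Writing
$q_T=\prod_{m\in T}p_m$, we define $P_e$ on the coordinates $v(M_e)$ by
\begin{equation}
\label{eq:model}
\dd P_e\propto w_e\,q_{M_e}\,\dd\mu,\quad e=0,\ldots,K.
\end{equation}
The test point $(X,Y)$ consists of the coordinates in $R$ of a draw from $P_0$.
Throughout, we make the following assumptions on the known functions.

\begin{itemize}
\item Every known mechanism is bounded. Those in a sampled population are also
  bounded away from zero.
\item Every $w_e$ is bounded away from zero and infinity, and $w_0$ depends only
  on $x_R$.
\end{itemize}

We also assume that each node in $v(M_0)\setminus R$ is a parent of some member of
$M_0$. This loses nothing, since otherwise its mechanism can be removed from $M_0$
without changing the distribution of the test point. The terms positive, regular,
valid and linked keep their meanings from Section \ref{sec:cov}. A set of unknown
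mechanisms is {\it connected} if it is connected by links.

\begin{definition}
\label{def:criterion}
A {\it block} is a connected component of the set of unknown mechanisms in $M_0$.
An {\it obstruction} to a block $B$ is a connected set $T\supsetneq B$ of unknown
mechanisms in which every member of $T\setminus B$ has a child in $T$. A
population {\it isolates} $B$ if it contains $B$ and contains no obstruction to
$B$. The design is {\it solvable} if every block is isolated by some sampled
population.
\end{definition}

For example, known covariate shift with a ratio bounded above and below is the
design $M_0=M_1$, with $w_1\equiv1$ and $w_0$ the likelihood ratio. It is solvable
because every block is a connected component of the unknown mechanisms in $M_1$.

\begin{remark}
\label{rem:ident}
The combinatorics of Definition \ref{def:criterion} comes from the theory of
causal identification with latent variables. Blocks correspond to the c-components
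of \citet{tian2002} and obstructions to the hedges of \citet{shpitser2006}. The
reduction in Lemma \ref{lem:core} is the one used in identification algorithms;
see also \citet{huang2006}, and \citet{lee2019,kivva2022} for several data
sources. Those results concern exactly known distributions and unobserved
confounders. Here all parents are observed. At a positive instance, $P_0$ is
identified as soon as each unknown test mechanism occurs in some sampled
population. Our claim is that finite-sample inference needs the stronger
condition, with continuous variables in the role of latent ones.
\end{remark}

\subsection{Exact sampling}

Let $T$ be a set of unknown mechanisms with distinct nodes. Its {\it inputs} are
the discrete nodes in $\fa(T)\setminus v(T)$. For each value of the inputs, $q_T$
is a probability density in the other coordinates of $\fa(T)$, as we see by
integrating in decreasing order of nodes. Continuous parents outside $v(T)$ are
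uniform under this density.

Call $T$ {\it available} if some algorithm, given any value of the inputs, returns
an exact draw from $q_T$ at a cost with finite second moment. The algorithm may
use the design and the known functions, and it must work at every positive
instance.

Our algorithms are built from loops that repeat a subroutine on fresh records
until an event of positive probability occurs. Such loops preserve finite second
moments. Indeed, if the calls cost $\tau_1,\tau_2,\ldots$ and the loop makes $J$
calls, then $J$ is geometric and $\tau_i$ is independent of $\{J\geq i\}$, so
$$
\bigg\|\sum_{i\leq J}\tau_i\bigg\|_2
\leq\|\tau_1\|_2\sum_{i\geq1}\P\{J\geq i\}^{1/2}<\infty.
$$
Each loop below depends on earlier results only through finitely many discrete
values, so this bound is all that we need.

\begin{lemma}
\label{lem:avail}
\leavevmode
\begin{enumerate}
\item[(i)] The set of all unknown mechanisms of a sampled population is available.
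\item[(ii)] If $T$ is available and $m\in T$ has no child in $T$, then
  $T\setminus\{m\}$ is available.
\item[(iii)] If $T$ is available, then so is each connected component of $T$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $T$ be the set of unknown mechanisms in $M_e$. Accept a record from $P_e$
with probability proportional to $1/(w_e\,q_{M_e\setminus T})$, which is known and
bounded. An accepted record has density $q_T$. Repeat until an accepted record
agrees with the given inputs, and return its coordinates in $\fa(T)$.

(ii) Every input of $T\setminus\{m\}$ is an input of $T$. Give any other inputs
arbitrary values, draw from $q_T$, and discard the coordinates outside
$\fa(T\setminus\{m\})$. The coordinate $x_{v(m)}$ occurs only in $p_m$, which
integrates to one.

(iii) Let $T'$ be a component and $T''=T\setminus T'$. An input for $T'$
prescribes values for some inputs of $T$ and for some discrete nodes of $v(T'')$.
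Give arbitrary values to the remaining nodes of these two kinds. All calls to the
algorithm for $T$ will use these values of its inputs.

Let $u_1<\cdots<u_r$ be the discrete nodes in $v(T)$, and visit them in order. If
$u_j\in v(T'')$, keep its assigned value. If $u_j\in v(T')$, draw from $q_T$ until
the draw agrees with the current values at $u_1,\ldots,u_{j-1}$, and copy its
value at $u_j$. Finally, draw until there is agreement at all of $u_1,\ldots,u_r$,
and copy the continuous coordinates in $\fa(T')$. At a positive instance all these
agreements have positive probability.

To find the distribution of the output, put $a_0=b_0=1$ and
$$
a_j=\int\prod_{m\in T':\,v(m)\leq u_j}p_m,\qquad
b_j=\int\prod_{m\in T'':\,v(m)\leq u_j}p_m,
$$
where the integrals are over all continuous coordinates. No continuous coordinate
occurs in both products, so $(x_{u_1},\ldots,x_{u_j})$ has density $a_jb_j$ under
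$q_T$. If $u_j\in v(T')$ then $b_j=b_{j-1}$, since the additional factors belong
to continuous nodes and integrate to one in decreasing order. The value copied at
$u_j$ therefore has conditional density $a_j/a_{j-1}$. If $u_j\in v(T'')$, the
same argument gives $a_j=a_{j-1}$. Hence the copied discrete values have joint
density $a_r$.

Given all the discrete coordinates, the continuous coordinates of $\fa(T')$ have
conditional density $q_{T'}/a_r$. This follows because $q_{T''}$ does not involve
them and $q_{T'}$ integrates to $a_r$ over them. The output thus has density
$q_{T'}$.
\end{proof}

Suppose that a block $B$ is contained in a sampled population $M_e$. Start from
the set of unknown mechanisms in $M_e$, and apply two operations until neither
changes the current set: delete a mechanism outside $B$ that has no child in the
current set, or pass to the connected component containing $B$. Call the result
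$T_e$.

\begin{lemma}
\label{lem:core}
The set $T_e$ is available, and contains every obstruction to $B$ that lies in
$M_e$. It equals $B$ if $M_e$ isolates $B$, and is an obstruction otherwise.
\end{lemma}

\begin{proof}
Availability follows from Lemma \ref{lem:avail}. Neither operation can remove a
member of an obstruction contained in the current set. At the end, $T_e$ is
connected, contains $B$, and each member of $T_e\setminus B$ has a child in $T_e$.
So $T_e$ is either $B$ or an obstruction.
\end{proof}

In particular, solvability can be checked in time polynomial in the size of the
design.

\begin{theorem}
\label{thm:pos}
Assume the model \eqref{eq:model}, with a solvable design. Then there is an
algorithm that is an exact sampler, with $\E\tau^2<\infty$, at every positive
instance. For any score, any $\alpha\in(0,1)$ and any $n\geq2$, the resulting band
\eqref{eq:band} is valid. At every positive instance where the score has no atoms
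under $P_0$,
$$
\P\big\{Y\in\hC(X)\big\}\leq1-\alpha+\frac{C}{n}
\quad\text{and}\quad
\E\,P_0\big(\hC\,\triangle\,C^*\big)\leq\frac{C}{\sqrt n},
$$
where $C$ depends only on the design and the instance.
\end{theorem}

\begin{proof}
By Lemma \ref{lem:core}, every block is available. Draw $x$ from $\mu$ on the
coordinates $v(M_0)$. For each block $B$, draw from $q_B$ with inputs taken from
$x$. Reject the attempt unless the discrete coordinates of every such draw agree
with $x$. If they agree, overwrite the continuous coordinates of $x$ in each
$\fa(B)$ by those of the draw. There is no conflict, since different blocks share
no continuous node.

Given that the attempt has not been rejected, $x$ has density proportional to
$\prod_Bq_B$. Accept it with probability proportional to the product of $w_0$ and
the known mechanisms of $M_0$, which is bounded. An accepted point has
distribution $P_0$. Repeating until acceptance gives the sampler, and Lemma
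\ref{lem:budget} gives all the claims at positive instances.

At an arbitrary instance, replace each unknown $p_m$ by $(1-t)p_m+t$. This gives a
positive instance with the same known functions, and hence the same procedure. As
$t\downarrow0$, the joint distribution of the data and the test point converges in
total variation to the original one. So \eqref{eq:goal} passes to the limit.
\end{proof}

\subsection{Hiding keys in continuous variables}

For the converse, we first show that a valid band must remain valid in a larger
model, in which continuous variables carry hidden information. Storing information
in remote binary digits is an idea from \citet{shah2020}.

Give each continuous node $u$ a {\it key} $h_u\in\{-1,1\}^L$, and let $\E_h$
denote the average over independent uniform keys. A {\it keyed instance} assigns
to each unknown $m$ a function $p_m^*(x,h)$, bounded away from zero and infinity,
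that depends only on the variables and keys in $\fa(m)$. We require its integral
over $x_{v(m)}$, averaged over $h_{v(m)}$ when that node is continuous, to be one.
Known mechanisms do not use keys, and for them $p_m^*=p_m$. Define
$$
\dd P_e^*\propto w_e\,\E_h\bigg[\prod_{m\in M_e}p_m^*\bigg]\,\dd\mu.
$$

\begin{lemma}
\label{lem:keys}
For any keyed instance, there are regular instances $p^{(1)},p^{(2)},\ldots$ with
the same known functions such that, for every $n$,
$$
\frac1N\sum_{k=1}^N P_0^{(k)}\times\prod_{e=1}^K\big(P_e^{(k)}\big)^n
\longrightarrow P_0^*\times\prod_{e=1}^K(P_e^*)^n
$$
in total variation as $N\to\infty$. If $|p_m^*/p_m-1|\leq\epsilon\leq1/3$ for all
unknown $m$, where $p$ is a regular instance, then
$|p_m^{(k)}/p_m-1|\leq3\epsilon$ for all unknown $m$ and all $k$.
\end{lemma}

\begin{proof}
Let $h^{(k)}(x)$ read the key of each continuous node $u$ from the binary digits
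$kL+1,\ldots,kL+L$ of $x_u$. Under $\mu$, the vectors
$h^{(1)}(x),h^{(2)}(x),\ldots$ are i.i.d.\ uniform. For any bounded measurable
$F$,
\begin{equation}
\label{eq:walsh}
\int F\big(x,h^{(k)}(x)\big)\,\dd\mu\longrightarrow\int\E_hF(x,h)\,\dd\mu.
\end{equation}
To see this, expand $F$ in products $\chi(h)$ of signs. For a nonempty product the
functions $\chi(h^{(k)}(x))$, $k\geq1$, are orthonormal, so its contribution tends
to zero by Bessel's inequality.

For unknown $m$, define
$$
p_m^{(k)}(x)=\frac{p_m^*(x,h^{(k)}(x))}{Z_{m,k}(x_{\pa(m)})},
$$
where $Z_{m,k}$ is the integral of the numerator over $x_{v(m)}$. This is a
conditional density with the correct parents, bounded above and below uniformly in
$k$. If $|p_m^*/p_m-1|\leq\epsilon$, then $|Z_{m,k}-1|\leq\epsilon$, which gives
the last claim.

If $v(m)$ is discrete, then $Z_{m,k}=1$. Otherwise, apply \eqref{eq:walsh} in the
coordinate $x_{v(m)}$, for each of the finitely many values of the parents' keys.
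This shows that $Z_{m,k}\to1$ pointwise. By dominated convergence and
\eqref{eq:walsh}, the normalizing constant of $P_e^{(k)}$ converges to the
normalizing constant $\kappa_e$ of $P_e^*$.

Let $\mathbf x$ collect all $nK+1$ points, and give each point its own keys. Let
$D(\mathbf x,\mathbf h)$ be the product, over these points, of
$\kappa_e^{-1}w_e\prod_{m\in M_e}p_m^*$, where $e$ is the population of the point.
We have shown that the joint density under $p^{(k)}$ is
$D(\mathbf x,h^{(k)}(\mathbf x))+o(1)$ at each $\mathbf x$. By the strong law of
large numbers, for almost every $\mathbf x$ the sequence $h^{(k)}(\mathbf x)$
visits its finitely many possible values with equal limiting frequencies. The
average of the first $N$ joint densities therefore converges almost everywhere to
$\E_{\mathbf h}D(\mathbf x,\mathbf h)$. This is the density of the claimed limit,
and Scheff\'e's lemma completes the proof.
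\end{proof}

\subsection{Necessity of the criterion}

We now use keys to change the test distribution while leaving every sampled
distribution exactly as it was. Random sign perturbations are a standard source of
lower bounds; see, e.g., \citet{balakrishnan2023,jin2025}. What we need here is a
way to cancel a perturbation of one block in all the samples at once.

For each node $v$, fix a function $\sigma_v(x_v)$ with mean zero under $\mu$ that
takes finitely many values, all nonzero and in $[-1,1]$. Call a function
{\it centered for $m$} if it is bounded, depends only on $x_{\fa(m)}$, and
integrates to zero over $x_{v(m)}$.

\begin{lemma}
\label{lem:cancel}
Let $B$ be a block that no sampled population isolates, and let $p$ be a regular
instance. Let $G=\prod_{m\in B}g_m$, where each $g_m$ is centered for $m$, and let
$\epsilon\in(0,1)$. For all sufficiently small $|\theta|$, there is a keyed
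instance with the same known functions such that $|p_m^*/p_m-1|\leq\epsilon$ for
all unknown $m$, and
$$
P_e^*=P_e,\quad e=1,\ldots,K,\qquad
\dd P_0^*\propto w_0\,(q_B+\theta G)\,q_{M_0\setminus B}\,\dd\mu.
$$
\end{lemma}

\begin{proof}
{\it Step 1: coefficients.} Let $\cT$ consist of $B$ and the distinct sets $T_e$,
over all $e\geq1$ with $B\subseteq M_e$. By Lemma \ref{lem:core}, each $T_e$ is an
obstruction. Put $c_B=1$, and for the other $T\in\cT$ define recursively
$c_T=-\sum_{T'\in\cT:\,T'\subsetneq T}c_{T'}$. Then
\begin{equation}
\label{eq:mobius}
\sum_{T\in\cT:\,T\subseteq M_e}c_T=
\begin{cases}1,&e=0,\\0,&e\geq1.\end{cases}
\end{equation}
For $e=0$ the only term is $c_B$, because $B$ is a maximal connected set of
unknown mechanisms in $M_0$. For $e\geq1$ with $B\not\subseteq M_e$, the sum is
empty. For the remaining $e$, Lemma \ref{lem:core} shows that a member of $\cT$
lies in $M_e$ exactly when it lies in $T_e$. The sum then vanishes by the
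definition of $c_{T_e}$.

{\it Step 2: factorization.} We claim that for each $T\in\cT$, the function
$G\,q_{T\setminus B}$ is a finite sum of products $\prod_{m\in T}f_m$ with the
following properties. Each $f_m$ is bounded and depends only on $x_{\fa(m)}$. It
is centered for $m$, except possibly when $m\notin B$ and $v(m)$ is continuous.

For each $m\in T\setminus B$ whose node $v=v(m)$ is discrete, write
$$
p_m(x_v\mid x_{\pa(m)})=\sum_a
\Big[\sigma_v(x_v)\,p_m(a\mid x_{\pa(m)})\Big]
\bigg[\frac{\one\{x_v=a\}}{\sigma_v(a)}\bigg].
$$
Assign the first bracket to $m$; it is centered for $m$. Assign the second to a
child of $m$ in $T$, which exists because $T$ is an obstruction. This bracket
depends only on a parent of that child, so multiplying by it preserves centering.
Expanding all the sums proves the claim.

Multiply by $\theta c_T$, and spread $|\theta c_T|$ equally among the factors of
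each product, putting the sign on one of them. We obtain a finite list of products
$\prod_{m\in U_j}f_{j,m}$, with $U_j\in\cT$, such that
\begin{equation}
\label{eq:terms}
\sum_{j:\,U_j=T}\ \prod_{m\in T}f_{j,m}=\theta c_T\,G\,q_{T\setminus B},
\quad T\in\cT.
\end{equation}
The list has fixed length, and every $f_{j,m}$ tends to zero uniformly as
$\theta\to0$.

{\it Step 3: keys.} For each $j$, each pair of distinct $m,m'\in U_j$, and each
continuous node $u\in\fa(m)\cap\fa(m')$, reserve a separate sign in the key $h_u$.
Let $\chi_{j,m}$ be the product of the signs reserved for index $j$ and pairs
containing $m$. Define
$$
p_m^*=p_m+\sum_{j:\,m\in U_j}f_{j,m}\,\chi_{j,m}.
$$
Since $p$ is regular, $|p_m^*/p_m-1|\leq\epsilon$ for small $|\theta|$. To check
normalization, consider one added term. If $f_{j,m}$ is centered, the term
integrates to zero over $x_{v(m)}$. Otherwise $v(m)$ is continuous and $m$ has a
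child in $U_j$. Then $\chi_{j,m}$ contains a sign from $h_{v(m)}$, and the term
averages to zero over that key. So $p^*$ is a keyed instance.

Now expand $\prod_{m\in M_e}p_m^*$. In each term, every mechanism selects either
$p_m$ or one index $j$. If exactly one of two linked members of $U_j$ selects $j$,
some sign occurs exactly once, and the term has average zero. (A mechanism outside
$M_e$ selects nothing.) As $U_j$ is connected, a surviving term has $j$ selected
by all of $U_j$ or by none of it. Every $U_j$ contains $B$, so at most one index
is selected, and its signs then cancel in pairs. By \eqref{eq:terms},
$$
\E_h\prod_{m\in M_e}p_m^*
=q_{M_e}+\theta\bigg(\sum_{T\in\cT:\,T\subseteq M_e}c_T\bigg)
G\,q_{M_e\setminus B}.
$$
The result follows from \eqref{eq:mobius}.
\end{proof}

In the next theorem, the distance between two instances is the largest
supremum-norm distance between corresponding functions, known or unknown.

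\begin{theorem}
\label{thm:neg}
Assume the model \eqref{eq:model}, with a design that is not solvable. The
following holds for all $p$ in an open dense subset of the regular instances, and
for every regular $p$ if $R=v(M_0)$.

For any $\alpha\in(0,1)$ and $\delta>0$, there are a score without atoms under
$P_0$ and a constant $c>0$ with this property. Let $n$ be arbitrary, and let $\hC$
satisfy \eqref{eq:goal} at every regular instance $p'$ that has the same known
functions as $p$ and has $|p'_m/p_m-1|\leq\delta$ for all unknown $m$. Then, at
the instance $p$,
$$
\E\,P_0\big(\hC\setminus C^*\big)\geq c.
$$
\end{theorem}

\begin{proof}
Let $B$ be a block that no sampled population isolates.

{\it Step 1: a perturbation that reaches the targets.} For each
$u\in v(M_0)\setminus R$, choose a node $s(u)$ whose test mechanism has $u$ as a
parent. Let $W$ consist of $v(B)$ and all nodes reached from it by iterating $s$,
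stopping on arrival in $R$. Define
$$
\gamma_v=\sigma_v\prod_{u\in W\setminus R:\,s(u)=v}\sigma_u\quad(v\in W),
\qquad
G=\prod_{v\in v(B)}\gamma_v,
\qquad
\psi=\prod_{v\in W\cap R}\sigma_v.
$$
Each $\gamma_v$ is centered for the test mechanism at $v$. Put
$$
\Delta(p)=\int\psi\,G\,q_{M_0\setminus B}\,\dd\mu.
$$
The regular instances with $\Delta(p)\neq0$ form an open set. To see that it is
dense, let $p^t$ replace the test mechanism $p_m$ at each $v\in W\setminus v(B)$
by $(1-t)p_m+t(1+\gamma_v/2)$. This is a regular instance for $t\in[0,1]$, and
$\Delta(p^t)$ is a polynomial in $t$.

At $t=1$, the factors at nodes in $W$ involve only coordinates in $W$. The other
nodes integrate out in decreasing order, leaving
$$
\Delta(p^1)=\int\psi\prod_{v\in v(B)}\gamma_v
\prod_{v\in W\setminus v(B)}(1+\gamma_v/2)\,\dd\mu.
$$
Expand the last product. If a term contains $\gamma_u$ but not $\gamma_{s(u)}$,
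for some $u\notin R$, then $\sigma_u$ occurs once in it and it integrates to zero.
By the definition of $W$, only the term containing every $\gamma_v$ remains. Each
$\sigma_v$, $v\in W$, occurs twice in that term, so $\Delta(p^1)>0$. The
polynomial is therefore nonzero for all small $t>0$, which proves density. If
$R=v(M_0)$, then $W=v(B)$ and $p^1=p$, so $\Delta(p)>0$ at every regular instance.

{\it Step 2: a second distribution that must be covered.} Fix $p$ with
$\Delta(p)\neq0$. Apply Lemma \ref{lem:cancel} with $\epsilon=\min(\delta,1)/3$
and a small $\theta\neq0$. Let $Q$ be the marginal of $P_0^*$ on $R$, and from now
on write $P_0$ for its own marginal on $R$. By Lemma \ref{lem:keys}, the band
satisfies \eqref{eq:goal} at each $p^{(k)}$, hence under their averages, and hence
under the limit. In the limit the data have the same distribution as under $p$.
Therefore, at $p$,
\begin{equation}
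\label{eq:transfer}
\E\,Q(\hC)\geq1-\alpha.
\end{equation}

The density $r=\dd Q/\dd P_0$ exists and is bounded, because $G/q_B$ is bounded.
Moreover $Q\neq P_0$. Indeed, reweighting these two distributions by $1/w_0$ gives
the marginals on $R$ of the probability densities
$(q_B+\theta G)q_{M_0\setminus B}$ and $q_{M_0}$. The means of $\psi$ under them
differ by $\theta\Delta(p)\neq0$.

{\it Step 3: the score.} Since $Y$ has a density, $P_0$ is nonatomic. So there are
a set $A$ and a number $\lambda$ with $P_0(A)=1-\alpha$, $r\leq\lambda$ on $A$,
and $r\geq\lambda$ off $A$. As $r$ is not almost surely constant,
$Q(A)<1-\alpha$. The score $\cS(x,y)=y+2\cdot\one\{(x,y)\notin A\}$ has no atoms,
and its oracle band satisfies $C^*\subseteq A$. By \eqref{eq:transfer},
$$
1-\alpha\leq Q(A)+\|r\|_\infty\,\E\,P_0\big(\hC\setminus C^*\big).
$$
We may thus take $c=(1-\alpha-Q(A))/\|r\|_\infty$, which does not depend on $n$.
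\end{proof}

\begin{remark}
The score in Step 3 is only a convenient choice. Since $\theta$ can have either
sign, the conclusion holds for every score without atoms for which
$\int(\one_{C^*}-(1-\alpha))\,w_0\,G\,q_{M_0\setminus B}\,\dd\mu\neq0$. Note also
that Step 1 changes only mechanisms that have a parent. A known mechanism that
sets a discrete treatment to a fixed value can therefore be held fixed in the
density claim.
\end{remark}

The constant $c$ may be small. When the response is the only target, it can be
amplified until the data are of no use at all.

\begin{corollary}
\label{cor:trivial}
Suppose that the design is not solvable and $R=\{Y\}$. Let $\alpha,\eta\in(0,1)$.
After enlarging the sets of values of the discrete nodes, there is a regular
instance at which some interval of length at most $\eta$ has coverage at least
$1-\alpha$, while every valid prediction set in $[0,1]$ has expected Lebesgue
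measure at least $1-\alpha$, for every $n$.
\end{corollary}

\begin{proof}
In the preceding proof, take $p$ to be the instance $p^1$ obtained from uniform
mechanisms and constant weights. The distributions $P_0$ and $Q$ of $Y$ are
distinct, with densities bounded above and below. For large $N$, the law of large
numbers gives a set $A$ with $P_0^N(A)\geq1-\alpha$ and $Q^N(A)\leq\eta$.

Replace every variable and key by $N$ copies, and every mechanism, keyed or not,
by its $N$-fold product. Recode each continuous node other than $Y$ as a point of
$[0,1]$, preserving the uniform measure. Recode $Y$ by a Borel isomorphism that
takes $Q^N$ to Lebesgue measure and $A$ to an interval, up to null sets. This
divides each mechanism at $Y$ by the density of $Q^N$, and preserves regularity.
The ordinary and keyed instances still give the same data distributions, and the
keyed test distribution of $Y$ is now uniform. Lemma \ref{lem:keys} gives the
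claim as in \eqref{eq:transfer}.
\end{proof}

\subsection{Proof of Corollary \ref{cor:cov}}
\label{sec:corproof}

Let $M_0$ and $M_1$ be the test and training mechanisms in \eqref{eq:cov}, and let
$m_Y$ be the mechanism of $Y$. The unlabeled sample comes from
$M_2=M_0\setminus\{m_Y\}$. Take all weights equal to one, and $R=v(M_0)$.

A block that does not contain $m_Y$ is a connected component of the unknown
mechanisms in $M_2$, so $M_2$ isolates it. A block containing $m_Y$ does not lie
in $M_2$, and it lies in $M_1$ exactly when it has no shifted mechanism. In that
case it is a connected component of the unknown mechanisms in $M_1$, because $M_0$
and $M_1$ have the same families and the same known mechanisms. So $M_1$ isolates
it. The design is therefore solvable exactly when the chain in the statement does
not exist, and Theorems \ref{thm:pos} and \ref{thm:neg} give the two parts.

\section{Discussion}
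\label{sec:discuss}

For the designs of Section \ref{sec:designs}, the possibility of calibrating every
score depends only on the graphs, on which mechanisms are shared or known, and on
which variables are discrete. We close with three consequences and some remaining
questions.

\paragraph{Latent and missing covariates.}

Our sampler reads a continuous variable only if it is a target or an argument of a
known function. Any other continuous variable can be erased from all records
without affecting Theorem \ref{thm:pos}. Theorem \ref{thm:neg} also remains true,
since erasing data cannot help. The criterion thus covers latent continuous
variables, and measuring such a variable never makes a design solvable.

The criterion also covers the hospital example of \citet{tibshirani2019}, in which
a binary covariate is withheld at test time but its test distribution is known.
That covariate is a discrete root outside $R$ with a known test mechanism. Its
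training mechanism has no links, so the design is solvable, and the band does not
need the withheld value.

\paragraph{Treatments and mediators.}

Let a continuous variable $U$ influence both a binary treatment $A$ and the
response. Suppose that we have one fully observed sample, and that the test
population assigns treatment by a known rule. If $A$ is a parent of $Y$, the
mechanisms of $U$ and $Y$ form a block, and adding the training propensity gives
an obstruction. The obstruction disappears when the propensity is known, in
agreement with \citet{robins1997} and \citet{lei2021}.

Now suppose instead that $A$ acts only through a mediator $Z$, whose sole parent
is $A$, and that the propensity is unknown. If $Z$ is discrete, its mechanism is
linked to nothing. The propensity then has no child in its connected component, so
the design is solvable, even if $U$ is never observed. If $Z$ is continuous, the
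obstruction returns, even if $U$ is observed. At positive instances the test
distribution is identified in all of these cases, so identification does not tell
them apart.

\paragraph{Large graphs.}

The constant in Theorem \ref{thm:pos} can grow very quickly with the size of the
design. In simple cases Lemma \ref{lem:budget} gives much more. Suppose that all
covariates in \eqref{eq:cov} are discrete, that the shifted test mechanisms are
known, and that every configuration of every parent set has training probability
at least $\pi$. Generate the nodes in order. At a shifted node, use the known
mechanism. At each of the $d'$ other nodes, wait for a training record with
matching parents and copy its value. Then $\E\tau\geq d'$ and
$\E\tau^2\leq2(d'/\pi)^2$. For a score without atoms, the overcoverage is
$O(d/(\pi^2n))$, although the joint likelihood ratio may be exponentially large in
$d$. We do not know the optimal constant for a general solvable design.

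\paragraph{What remains when the criterion fails?}

Theorem \ref{thm:neg} rules out approaching the oracle band for every score. It
does not rule out all useful bands. For example, if a single discrete covariate
shifts in an unknown way and no test covariates are sampled, the design is not
solvable, but calibrating separately at each value of that covariate is valid. It
would be useful to characterize the designs that allow such conservative bands.
Our results also do not cover samples that record a variable but omit a parent
recorded elsewhere, as happens with unlabeled data under label shift.

\end{document}
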